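# The Memory Cost of Robust Subspace Recovery: Store the Sketch or Sample Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized methods for robust Principal Component Analysis (PCA) learn an $r$-dimensional subspace from a small stored sketch of the data. This paper asks whether an algorithm can use less memory by reading many more columns. It is shown that when a small fraction $\alpha$ of the columns are inliers, every one-pass algorithm needs either $\Omega(r^2/\alpha)$ bits of memory or $\exp(\Omega(\min\{r,\alpha^{-2}\}))$ columns. The bound is unconditional and holds for noise-free Gaussian inliers with linearly independent outliers. It applies already in dimension $r+1$, where the answer is a single vector. A sketching algorithm attains this memory up to a logarithmic factor. For $2^{-r}\le\alpha\le1/r$ and ambient dimension at most $2r$, the whole tradeoff is determined: with $W$ words of memory, $r^2\ll W\ll r^2/\alpha$, the optimal number of columns is $(r^2/\alpha W)^{\Theta(r)}$.

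**Index Terms.** Robust PCA, Subspace Learning, Sketching, Streaming Algorithms, Memory–Sample Tradeoffs.

## I. Introduction

In robust PCA with column-wise corruption, a data matrix $\mathbf D\in\mathbb R^{N_1\times N_2}$ is observed as
$$\mathbf D=\mathbf L+\mathbf C .$$
The non-zero columns of $\mathbf L$, called inliers, span an unknown $r$-dimensional subspace $\mathcal U$. The non-zero columns of $\mathbf C$, called outliers, lie outside $\mathcal U$. The task is to find $\mathcal U$.

Rahmani and Atia [1] showed that the matrix need not be held in memory. They sample columns, compress them, and learn $\mathcal U$ from a sketch whose size is nearly independent of $N_1$ and $N_2$. Their headline sketch size is roughly $r^2\mu_v$, where the row space coherence $\mu_v$ is at least the reciprocal of the inlier fraction. Their independent outlier model allows most columns to be outliers.

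This raises the question of whether that much memory is needed. In a large data set, columns are plentiful. An algorithm could read billions of them while keeping a few running averages, a gradient iterate, or a small buffer that it gradually enriches with inliers. Lower bounds on the number of observations do not exclude any of these methods. This paper answers the question under the following model.

**Data Model 1.** The columns are drawn independently from a distribution $P$ on $\mathbb R^{N_1}$, where $N_1>r$, and the following conditions hold.

1. $P(\mathcal U)\ge\alpha$ for an $r$-dimensional subspace $\mathcal U$.
2. For a parameter $\Gamma\ge1$, every $t>0$ and every vector $f$ with $\Pi_{\mathcal U}f\ne0$,
$$P\big(|\langle f,x\rangle|\le t\,\|\Pi_{\mathcal U}f\|\,\|x\|\big)\le\Gamma t. \tag{1}$$

Condition (1) is a quantitative form of general position. It makes $\mathcal U$ the only $r$-dimensional subspace of positive mass.

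### A. Notation and definitions

The orthogonal projector onto $\mathcal U$ is $\Pi_{\mathcal U}$, and $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $n=r+1$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $\gamma_{\mathcal E}$ is the one on a subspace $\mathcal E$. The Fourier transform is $\hat h(\xi)=\int h(y)e^{-i\langle\xi,y\rangle}dy$. For a set $I$ of times, $x_I=(x_i)_{i\in I}$ and $I_{>t}=\{i\in I:i>t\}$. Logarithms are natural unless marked, and $c,C$ are positive absolute constants that may change between statements.

**Definition 1.** An *$(S,T)$-algorithm* reads columns $x_1,\dots,x_T$ once. Its state $M_t$ belongs to a set $V_t$ with at most $2^S$ elements. It starts from $M_0=v_0$ and sets $M_t=f_t(M_{t-1},x_t)$, where $f_t$ is any Borel map. Its output $\hat{\mathcal U}$ is a function of $M_T$. All these maps may depend on a random seed, which is not charged to the memory. The algorithm has *accuracy $\rho$* on $P$ if $\|\Pi_{\hat{\mathcal U}}-\Pi_{\mathcal U}\|\le\rho$ with probability at least $2/3$.

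Thus the current column is seen exactly, and computation is unlimited.

**Definition 2.** A *Gaussian instance* is a distribution that follows Data Model 1 with $\Gamma=2\sqrt n$ and has two further properties. Its inliers have law $\gamma_{\mathcal U}$, and any $N_1-r$ of its outliers are almost surely linearly independent modulo $\mathcal U$.

The last property is the independent outlier assumption of [1], with the largest possible subset size.

### B. Summary of contributions

1. We prove that a one-pass algorithm with fewer than $cr^2/\alpha$ bits needs $\exp(c\min\{r,\alpha^{-2}\})$ columns. The bound is superpolynomial in $r$ as soon as $\alpha=o(1/\sqrt{\log r})$.
2. We give a matching algorithm. For such $\alpha$, if it is not exponentially small, the memory needed with polynomially many columns is $r^2/\alpha+rN_1$, up to one logarithmic factor.
3. For $\alpha\le1/r$, we show that reducing the sketch by a factor $\kappa$ costs $\kappa^{\Theta(r)}$ columns. Sketching and random sample consensus (RANSAC) are the two ends of one optimal curve.

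**Table I.** Memory and number of columns. Storage of the output basis is omitted.

| Result | Memory | Columns |
|---|---|---|
| Algorithm 1 of [1], independent outliers | $\tilde O(r^2/\alpha^2)$ real numbers | $\tilde O(r/\alpha)$ suffice |
| Theorem 3(a) | $O(r^2/\alpha)$ words | $O(r/\alpha)$ suffice |
| Theorem 1 | below $cr^2/\alpha$ bits | $e^{c\min\{r,\alpha^{-2}\}}$ are necessary |
| Corollary 4(b) | $r^2/(\kappa\alpha)$ words | $\kappa^{\Theta(r)}$ are necessary and sufficient |

## II. Related Work

### A. Robust PCA and randomized approaches

Outlier Pursuit [2] handles a small fraction of arbitrary outliers. Hardt and Moitra [3] handle data in general position when $\alpha>r/N_1$. RANSAC [4] stores few columns but needs about $\alpha^{-r}$ trials. Sketching methods were developed in [1], [5].

With a small outlier fraction, nearly linear memory suffices to find a top principal component [6]. With no outliers and Gaussian inliers in $\mathbb R^{r+1}$, the iteration $z\leftarrow z-\langle z,x\rangle x/\|x\|^2$ finds the normal of $\mathcal U$ while storing one vector. The memory cost established here is therefore caused by the outliers.

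Our hard distribution hides a direction by cancellation. This idea comes from statistical query lower bounds [7], [8] and from continuous LWE [9]. Those results concern a restricted class of algorithms or rest on a hardness assumption. Jia and Vijayaraghavan [10] showed that evidence from the related low-degree method can be misleading for subspace recovery.

### B. Learning with bounded memory

Raz [11] proved that learning an $n$-bit parity needs $\Omega(n^2)$ bits or exponentially many samples, and [12] extended this to extractor matrices. For labels that are correct with probability $1/2+\varepsilon$, the memory bound was raised to $n^2/\varepsilon$ in [13] and recently to the optimal $n^2/\varepsilon^2$ in [14]; see also [15]. These problems are discrete, and each sample has a bounded likelihood ratio against a uniform sample. The law of an exact real inlier is singular.

For real data, [17] proves a quadratic memory bound for finding the normal to a stream of just $n-1$ vectors. For Gaussian regression to accuracy $\rho$ with subquadratic memory, sample bounds of order $n\log\log(1/\rho)$ and $n\log(1/\rho)$ appear in [18] and [19]. Tradeoffs of polynomial type for planted problems appear in [20], [21]. The recent preprint [22] also treats memory in high-dimensional statistics; its full text was not available to us, and no comparison is claimed. We know of no earlier bound for real subspace recovery that is superquadratic in the dimension and persists for exponentially many samples.

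Several ingredients of our proof are borrowed. Comparing the learner's state with a mixture of linear constraints goes back to [11] and is also used in [16]. Truncation and a union bound over final states are used in [12]. Stopping a product expansion after a prescribed number of selected times follows [23]. To our knowledge, the admissible sets of Section IV-C are new.

## III. Main Results

This section states the theorems and the ideas behind them. The analysis is in Sections IV and V, and the proofs are in the appendix.

### A. Necessary conditions

*Insight:* Take Gaussian outliers and thin them out near $\mathcal U$, so that the missing mass cancels the inliers at coarse resolution. A column is then informative only if about $r$ bits of it are retained. An $S$-bit state has room for about $S/r$ such columns. Only a fraction $O(\alpha)$ of them matter, and $\Omega(r)$ that matter are needed. This suggests $S\gtrsim r^2/\alpha$. The proof must deal with states that are not lists of columns, and with algorithms that gradually learn which columns to keep.

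**Theorem 1 (Necessary Condition: Memory Threshold).** *Let $r\ge C$, $N_1>r$ and $0<\alpha\le c$. If an $(S,T)$-algorithm has accuracy $1/20$ on every Gaussian instance, then*
$$S\ge\frac{c\,r^2}{\alpha}\qquad\text{or}\qquad T\ge\exp\big(c\min\{r,\alpha^{-2}\}\big).$$

**Theorem 2 (Necessary Condition: Tradeoff).** *Let $r\ge C$, $N_1>r$, $0<\alpha\le1/r$ and $C\le\kappa\le1/\alpha$. If an $(S,T)$-algorithm has accuracy $1/\kappa$ on every Gaussian instance, then*
$$S\ge\frac{r^2}{\kappa\alpha}\log\frac1\alpha\qquad\text{or}\qquad T\ge\kappa^{cr}.$$

### B. Algorithm 1: sketching with restarts

The matching algorithm combines the random embedding of [1] with the restarts of [4].

---

**Algorithm 1: Subspace recovery from repeated sketches**

**Input:** A stream of columns, a sketch width $m_1$ and a number of rounds $R$. Put $Q=100N_1\Gamma/(\alpha\rho)$ and $\tau=Q^{-64}$. Each column is normalized to unit length on arrival.

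**1. Data Sketching.** Draw a standard Gaussian matrix $\Phi\in\mathbb R^{n\times N_1}$. In each of $R$ rounds, do the following.

- **1.1** Discard the previous sketch. Read $m_1$ columns $x$ and store the vectors $\Phi x$, each rounded to within distance $\tau$.
- **1.2** Search a fixed $(\tau/Q)$-net of the unit sphere of $\mathbb R^n$, of size at most $(3Q/\tau)^n$, for a vector $z$ such that $|\langle z,y\rangle|\le2\tau$ for at least $3n$ stored vectors $y$. Keep the first $z$ ever found.

**2. Subspace Learning.** Read $\lceil20r/\alpha\rceil$ more columns. Store the first $r$ that satisfy $|\langle z,\Phi x\rangle|\le2Q^{-15}$, each rounded to within distance $Q^{-8}$.

**Output:** The span of these $r$ vectors.

---

**Theorem 3 (Sufficient Condition: Algorithm 1).** *Let $\rho\le1/2$. With suitable $m_1$ and $R$, Algorithm 1 has accuracy $\rho$ on every distribution that follows Data Model 1, using either of the following:*

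*(a) $S=O\big((r^2/\alpha+rN_1)\log Q\big)$ and $T=O(r/\alpha)$;*

*(b) $S=O\big((r^2/(\kappa\alpha)+rN_1)\log Q\big)$ and $T=O\big((r/\alpha)(2\kappa)^{3n}\big)$, for any $1\le\kappa\le1/\alpha$.*

**Corollary 4.** *Consider Data Model 1 with $\Gamma=2\sqrt n$.*

*(a) Let $\rho$ be a sufficiently small constant, and let $r\to\infty$ with $\alpha^2\log r\to0$ and $\log(1/\alpha)=o(r)$. The least memory with which $(r/\alpha)^{O(1)}$ columns suffice satisfies*
$$c\Big(\frac{r^2}\alpha+rN_1\Big)\le S\le C\Big(\frac{r^2}\alpha+rN_1\Big)\log\frac{N_1}\alpha .$$

*(b) Let $r\ge C$, $N_1\le2r$, $2^{-r}\le\alpha\le1/r$ and $\rho=\alpha$. If $S=W\log(1/\alpha)$ with $Cr^2\le W\le cr^2/\alpha$, then the least sufficient number of columns is*
$$T=\Big(\frac{r^2}{\alpha W}\Big)^{\Theta(r)}.$$

**Remark 1.** In the hard instances, the inliers are Gaussian and their fraction is $\Theta(\alpha)$, so $\mu_v$ is $1/\alpha$ up to logarithmic factors. Thus the order $r^2\mu_v$ in [1] is a limit on all one-pass methods, linear or not.

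## IV. Analysis of the Necessary Conditions

Assume $n\ge40$ and $\alpha\le1/36$, and set
$$a=6\alpha,\qquad \theta=3a,\qquad j=\lfloor n/8\rfloor,\qquad \bar T=T+1,$$
$$p=\max\{2,\,e^2na^2\},\qquad \Lambda=\frac{p}{ena^2},\qquad K=\Lambda^{n/8},\qquad \epsilon=K^{-1/(2p)} .$$
Then $\theta\le1/2$, $2\le p\le n/4$ and $\Lambda\ge e$.

### A. The hard distribution

Let $F_b$ be the Fejér probability density on $\mathbb R$, with $\hat F_b(\xi)=(1-|\xi|/b)_+$. Put $\psi=2F_{2/a}-F_{1/a}$. Then $0\le\hat\psi\le1$, $\hat\psi=1$ on $[-1/a,1/a]$, and $\|\psi\|_1\le3$. Fourier inversion gives $|a\psi|\le3/(2\pi)<1/2$.

For $w\in\mathbb R^n\setminus\{0\}$, define the probability measure
$$P_w=\frac1{Z_w}\Big[\big(1-a\psi(\langle w,x\rangle)\big)\gamma(dx)+\frac{a}{\sqrt{2\pi}\,\|w\|}\,\gamma_{w^\perp}(dx)\Big]. \tag{2}$$
The first term describes the outliers and the second the inliers.

We analyze a smoothed version of (2). For $\eta>0$, let $\varphi_\eta$ be the $\mathcal N(0,\eta^2)$ density, and put
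$$g=a(\varphi_\eta-\psi*\varphi_\eta),\qquad g_w(x)=g(\langle w,x\rangle).$$
Then $g\ge-1/2$, and
$$\|g\|_1\le4a,\qquad 0\le\hat g\le a,\qquad \hat g=0\ \text{ on }[-1/a,1/a]. \tag{3}$$
Let $P_w^\eta$ be the probability measure proportional to $(1+g_w)\gamma$. Since $\int g_w\,d\gamma=\frac1{2\pi}\int\hat g(\xi)e^{-\|w\|^2\xi^2/2}d\xi\ge0$, we have
$$P_w^\eta\le(1+g_w)\,\gamma . \tag{4}$$
From now on, $w\sim\mathcal N(0,I_n/n)$.

**Lemma 5.** *Suppose an $(S,T)$-algorithm has accuracy $\rho$ on every Gaussian instance. Then there exist $\eta>0$, a deterministic $(S,T)$-algorithm on $\mathbb R^n$, and lines $\ell_s$ through the origin, indexed by $s\in V_T$, such that*
$$\Pr\big[\operatorname{dist}(w,\ell_{M_T})\le4\rho\big]\ge1/2$$
*when the columns are drawn from $P_w^\eta$.*

### B. What a column can reveal

The next lemma says that coarse knowledge of a column is useless, even after many exact linear constraints on $w$ have been revealed.

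**Lemma 6.** *Let $\mathcal E\subseteq\mathbb R^n$ be a subspace of dimension at least $n/2$. Let $0\le\phi\le K$ and $\int\phi\,d\gamma\le1$, and put $X_\phi(w)=\int\phi\,g_w\,d\gamma$. Conditionally on any value of $\Pi_{\mathcal E^\perp}w$,*
$$\mathbb E\,(X_\phi(w)-\epsilon)_+\le K^{-1/2}.$$

A *null run* is a run on independent columns from $\gamma$. Its expectation is denoted by $\mathbb E_0$. For $F\subseteq\{1,\dots,T\}$, define
$$\beta(x_F)=\mathbb E_w\prod_{i\in F}|g_w(x_i)|,\qquad \Delta=\max_{|F|\le2j}\theta^{-|F|}\beta(x_F).$$
The following lemma shows that each exactly known column has weight about $\theta$, however the columns are selected.

**Lemma 7.** *$(\mathbb E_0\Delta^2)^{1/2}\le\bar T$.*

### C. Admissible sets of columns

We now identify the columns that a state may be said to remember. Fix a deterministic algorithm and an end time $u\le T$. Start from $\Psi_u^\emptyset(s\,|\,v)=\mathbf 1[v=s]$. For $t=u,\dots,1$ and each $I\subseteq\{t+1,\dots,u\}$ with $|I|<j$, define
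$$\begin{aligned}
\Psi_{t-1}^I(s\,|\,v,x_I)&=\int\Psi_t^I(s\,|\,f_t(v,x),x_I)\,\gamma(dx),\\
H_t^I(s,v,x_I)&=\big\{x:\ \Psi_t^I(s\,|\,f_t(v,x),x_I)>K\,\Psi_{t-1}^I(s\,|\,v,x_I)\big\},\\
\Psi_{t-1}^{I\cup\{t\}}(s\,|\,v,x_t,x_I)&=\mathbf 1\big[x_t\in H_t^I(s,v,x_I)\big]\ \Psi_t^I(s\,|\,f_t(v,x_t),x_I).
\end{aligned} \tag{5}$$
Here $s\in V_u$ and $v\in V_{t-1}$. These objects depend on $u$ but not on $w$. By Markov's inequality,
$$\gamma(H_t^I)\le1/K. \tag{6}$$

Given a run, call a set $I\subseteq\{1,\dots,u\}$ with $|I|\le j$ *admissible* if
$$x_i\in H_i^{I_{>i}}(M_u,M_{i-1},x_{I_{>i}})\qquad\text{for every } i\in I.$$
Let $\mathcal A_u$ be the family of admissible sets. Backward induction in (5) gives the following interpretation.

**(∗)** Start a null run in state $v$ at time $t$, and fix its columns at the times in $I$ to be $x_I$. Then $\Psi_t^I(s\,|\,v,x_I)$ is the probability that $M_u=s$ and $I\in\mathcal A_u$.

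The memory bound enters only through the next lemma. Put $m=\lceil2S/\log_2K\rceil+7j$.

**Lemma 8.** *Suppose $\bar T^2\le K$. With probability at least $1-K^{-3j}$ over a null run, the family $\mathcal A_u$ contains at most $\binom{m+i-1}{i}$ sets of size $i$, for all $u\le T$ and $i\le j$.*

### D. The probability of recovery

The last step shows that the joint law of the state and $w$, after a small truncation, is dominated by a sum over admissible sets. Each term of that sum constrains $w$ in fewer than $j$ directions.

**Lemma 9.** *Suppose $\bar T\le1/\epsilon$ and $\rho\le1/10$, and put $\omega=\theta(1+m/j)$. For every $\eta>0$, every deterministic $(S,T)$-algorithm reading columns from $P_w^\eta$, and all lines $\ell_s$ through the origin,*
$$\Pr\big[\operatorname{dist}(w,\ell_{M_T})\le4\rho\big]\le25\,\bar T^3e^{4\omega j}\Big[(e\omega)^j+K^{-1/2}+(10\rho)^{n/2}\Big].$$

## V. Analysis of Algorithm 1

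Almost surely, $\Phi\mathcal U$ is a hyperplane in $\mathbb R^n$. Let $z^*$ be its unit normal. Call Step 1 *successful* if $\|\Phi\|\le Q$ and the step returns a vector within $2Q^{-16}$ of $z^*$ or $-z^*$. Both lemmas assume Data Model 1 and $\rho\le1/2$.

**Lemma 10.** *Suppose $3m_1\Gamma\le Q$ and $R\le Q^{4n}$. The probability that some round contains at least $3n$ inliers but Step 1 is not successful is at most $0.01$.*

**Lemma 11.** *The probability that Step 1 is successful but Step 2 does not return a subspace within $\rho$ of $\mathcal U$ is at most $0.1$.*

## VI. Noisy Data and Limitations

Lemma 9 is uniform in $\eta$. The necessary conditions therefore also hold for the distributions $P_w^\eta$, whose inliers carry Gaussian noise normal to the subspace.

The results have four limits.

1. For constant $\alpha$, Theorem 1 gives only a constant lower bound on $T$.
2. Algorithm 1 uses exhaustive search. Optimal memory in polynomial time is not claimed.
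3. When $N_1>n$, the hard outliers are linearly independent but may lie extremely close to an $n$-dimensional subspace. Outliers that are well spread in many more dimensions may need less memory.
4. An algorithm may read as many fresh columns as it likes, but it may not revisit a column.

## VII. Appendix

**Proof of Lemma 5.**

*Gaussian instances.* Identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^{N_1}$, and let $0<\zeta\le1/2$. Obtain $\tilde P_w^\zeta$ from $P_w$ by replacing each outlier $x$ with
$$\big(\sqrt{1-\zeta^2}\,x,\ \zeta\|x\|\sigma\big),$$
where $\sigma$ is independent and uniform on the unit sphere of $\mathbb R^{N_1-n}$. If $N_1=n$, put $\tilde P_w^\zeta=P_w$. We check that this is a Gaussian instance, with $\mathcal U=w^\perp\subset\mathbb R^n$, whenever $1/2\le\|w\|\le2$.

First,
$$Z_w=1+\frac a{2\pi}\int\big(1-\hat\psi(\xi)\big)e^{-\|w\|^2\xi^2/2}d\xi\in[1,\,1.14].$$
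Hence the inlier fraction lies between $a/6=\alpha$ and $0.8a$.

Second, a coordinate of a uniform unit vector in $\mathbb R^d$, $d\ge3$, has density at most $\sqrt{d/2\pi}$. The outlier part of $P_w$ is at most $\frac32\gamma$. After conditioning on $\sigma$, the outliers therefore contribute at most $1.4t\sqrt n$ to the left side of (1). The inliers contribute at most $0.2t\sqrt n$.

Third, modulo $\mathcal U$, an outlier is a multiple of $(b,\zeta\sigma)$, where the scalar $b$ has a density and is independent of $\sigma$. It avoids any fixed proper subspace of $\mathbb R^{N_1-r}$ almost surely. This gives the required linear independence.

*A continuity fact.* Let $O$ be a Haar random orthogonal matrix of order $N_1$. Suppose that random vectors $Y_k$ converge in distribution to $Y$, and that the law of $\|Y_k\|$ converges in total variation to that of $\|Y\|$. Take them independent of $O$. Then, for every Borel set $B$,
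$$\mathbb E_O\big|\Pr(OY_k\in B\,|\,O)-\Pr(OY\in B\,|\,O)\big|\to0. \tag{7}$$
To see this, choose a continuous $h$ with values in $[0,1]$ and $\mathbb E|h-\mathbf 1_B|(OY)\le\delta$. The law of $OY_k$ is determined by that of $\|Y_k\|$, so it converges in total variation to the law of $OY$. Also $\mathbb E[h(OY_k)\,|\,O]\to\mathbb E[h(OY)\,|\,O]$ for every $O$. The upper limit in (7) is thus at most $2\delta$, and $\delta$ is arbitrary.

This fact applies to $\tilde P_w^\zeta\to P_w$ as $\zeta\to0$, because the norm is unchanged. It also applies to $P_w^\eta\to P_w$ as $\eta\to0$. Indeed, the outlier part converges in total variation. The remaining part $a\varphi_\eta(\langle w,x\rangle)\gamma(dx)$ has mass $a/\sqrt{2\pi(\|w\|^2+\eta^2)}$. It is a standard Gaussian on $w^\perp$ plus an independent normal component of vanishing variance. Its squared norm converges to $\chi_r^2$ in total variation, since $\chi_r^2$ has a density.

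*Conclusion.* Feed the algorithm columns rotated by $O$. For fixed $w$, $O$ and seed, its success probability is a finite sum of products of transition probabilities. By (7) and dominated convergence, the average success probability is continuous in both limits.

Chebyshev's inequality gives $\Pr(1/2\le\|w\|\le2)\ge0.9$. So the algorithm succeeds with $\|w\|\le2$ with probability at least $0.6$ on $\tilde P_w^\zeta$, for every $\zeta$. The same bound follows for $P_w$, and a bound above $1/2$ follows for $P_w^\eta$ with small $\eta$. Fix $O$ and a seed that achieve at least $1/2$.

If a final state $s$ is successful for both $w$ and $w'$, the sine of their angle is at most $2\rho$. Let $\ell_s$ be spanned by any one such $w'$, or be arbitrary if there is none. Then success and $\|w\|\le2$ imply $\operatorname{dist}(w,\ell_s)\le4\rho$. ∎

**Proof of Lemma 6.** Let $d=\dim\mathcal E$ and $p'=p/(p-1)$. The sharp Hausdorff–Young inequality [24] states that for $p\ge2$ and $h:\mathbb R^d\to\mathbb C$,
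$$\|\hat h\|_p\le(2\pi)^{d/p}\Big(\frac{p'^{\,1/p'}}{p^{1/p}}\Big)^{d/2}\|h\|_{p'} .$$
Since $p'^{\,p-1}\le e$ and $\|h\|_{p'}^p\le\|h\|_\infty\|h\|_1^{p-1}$, it follows that
$$\int|\hat h|^p\le(2\pi)^d(e/p)^{d/2}\,\|h\|_\infty\|h\|_1^{p-1}. \tag{8}$$

Write $w=w_0+w'$, where $w_0\in\mathcal E^\perp$ is fixed and $w'\sim\mathcal N(0,\Pi_{\mathcal E}/n)$. For $\xi\ne0$, put $G_\xi(w)=\int\phi(x)e^{i\xi\langle w,x\rangle}\gamma(dx)$. Then $G_\xi(w)=\hat h(-\xi w')$, where for $y\in\mathcal E$,
$$h(y)=(2\pi)^{-d/2}e^{-\|y\|^2/2}\int\phi(y+y')\,e^{i\xi\langle w_0,y'\rangle}\,\gamma_{\mathcal E^\perp}(dy').$$
We have $\|h\|_1\le1$ and $\|h\|_\infty\le K(2\pi)^{-d/2}$. The density of $\xi w'$ is at most $(n/2\pi\xi^2)^{d/2}$. Hence (8) gives
$$\mathbb E|G_\xi|^p\le K\Big(\frac{en}{p\xi^2}\Big)^{d/2}=K\Lambda^{-d/2}|a\xi|^{-d}\le K^{-1}|a\xi|^{-d}.$$

By Fourier inversion, $X_\phi=\frac1{2\pi}\int\hat g(\xi)G_\xi\,d\xi$. Minkowski's inequality, (3) and $d\ge2p$ now give
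$$(\mathbb E|X_\phi|^p)^{1/p}\le K^{-1/p}\,\frac a{2\pi}\int_{|\xi|\ge1/a}|a\xi|^{-2}d\xi\le K^{-1/p}.$$
Finally, $(X_\phi-\epsilon)_+\le\epsilon^{-p}|X_\phi|^p$ and $\epsilon^{-p}=K^{1/2}$. ∎

**Proof of Lemma 7.** Let $|F|=k\le2j$, and let $\operatorname{vol}(x_F)^2$ be the Gram determinant of $x_F$. The Gaussian vector $(\langle w,x_i\rangle)_{i\in F}$ has density at most $(n/2\pi)^{k/2}/\operatorname{vol}(x_F)$. By (3),
$$\beta(x_F)\le(4a)^k(n/2\pi)^{k/2}/\operatorname{vol}(x_F).$$
In a null run, $\operatorname{vol}(x_F)^2$ is a product of independent variables $\chi_d^2$ with $d=n,\dots,n-k+1$. For each such $d$,
$$\mathbb E(\chi_d^2)^{-j}=\prod_{l=1}^j(d-2l)^{-1}\le(2/n)^j .$$
Thus $\mathbb E_0\,\beta(x_F)^{2j}\le(4a/\sqrt\pi)^{2jk}\le\theta^{2jk}$. There are at most $\bar T^{2j}$ sets $F$, so $\mathbb E_0\Delta^{2j}\le\bar T^{2j}$. The claim follows since $j\ge1$. ∎

**Proof of Lemma 8.** Fix $u$, a state $s\in V_u$, and disjoint sets $I,J\subseteq\{1,\dots,u\}$ with $|I|<j$ and $|J|=m$. Consider the event
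$$x_t\in H_t^{I_{>t}}(s,M_{t-1},x_{I_{>t}})\qquad\text{for all }t\in J. \tag{9}$$
Condition on $x_I$ and expose the other columns in increasing order. Because $s$ is fixed, each set in (9) is determined before $x_t$ is exposed. By (6), the event has probability at most $K^{-m}$. The probability that it occurs for some $(u,s,I,J)$ is therefore at most
$$2^S\,\bar T^{\,j+m}K^{-m}\le2^SK^{(j-m)/2}\le K^{-3j}.$$

Suppose that none of these events occurs, and let $I\in\mathcal A_u$ have size $i\ge1$. Scan $t=u,u-1,\dots,\min I$. Call $t$ a *candidate* if $x_t\in H_t^{I_{>t}}(M_u,M_{t-1},x_{I_{>t}})$. Every element of $I$ is a candidate. At most $m-1$ candidates are left out of $I$, since otherwise (9) would hold for $s=M_u$ and the set $I\setminus\{\min I\}$.

For a given run, whether $t$ is a candidate depends only on $I_{>t}$. So $I$ is determined by the numbers of candidates skipped before each of its $i$ elements. These are $i$ nonnegative integers with sum at most $m-1$, which leaves $\binom{m+i-1}{i}$ possibilities. ∎

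**Proof of Lemma 9.** Since $p\ge2$, the hypothesis gives both $\epsilon T\le1$ and $\bar T^2\le K$.

*Step 1: one transition.* For an end time $u$, define the nonnegative function
$$A_t^u(s\,|\,v,w)=\sum_{\substack{I\subseteq\{t+1,\dots,u\}\\|I|<j}}\int\Psi_t^I(s\,|\,v,x_I)\prod_{i\in I}|g_w(x_i)|\;\gamma^I(dx_I).$$
Fix $t,I,s,v,x_I$. Abbreviate $\Psi(x)=\Psi_t^I(s\,|\,f_t(v,x),x_I)$, $\bar\Psi=\Psi_{t-1}^I(s\,|\,v,x_I)$ and $H=H_t^I(s,v,x_I)$. Put $\phi=\Psi\mathbf 1_{H^c}/\bar\Psi$, with $\phi=0$ if $\bar\Psi=0$. This function satisfies the hypotheses of Lemma 6 and does not depend on $w$. By (4),
$$\int\Psi\,dP_w^\eta\le\bar\Psi+\bar\Psi X_\phi(w)+\int_H\Psi g_w\,d\gamma
\le(1+\epsilon)\bar\Psi+\int_H\Psi|g_w|\,d\gamma+\bar\Psi\,(X_\phi(w)-\epsilon)_+ .$$
Multiply by $\prod_{i\in I}|g_w(x_i)|$, integrate over $x_I$, and sum over $I$. By (5),
$$\int A_t^u(s\,|\,f_t(v,x),w)\,P_w^\eta(dx)\le(1+\epsilon)A_{t-1}^u(s\,|\,v,w)+E_t^u(s\,|\,v,w), \tag{10}$$
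where
$$E_t^u=\sum_{\substack{|I|=j\\\min I=t}}\int\Psi_{t-1}^I\prod_{i\in I}|g_w(x_i)|\,d\gamma^I+\sum_{\substack{|I|<j\\I\subseteq\{t+1,\dots,u\}}}\int\Psi_{t-1}^I\,(X_\phi(w)-\epsilon)_+\prod_{i\in I}|g_w(x_i)|\,d\gamma^I .$$

*Step 2: truncation.* Put $\nu_0(v_0,w)=1$. For $u\ge1$, define
$$\nu_u'(s,w)=\sum_v\nu_{u-1}(v,w)\,P_w^\eta\{x:f_u(v,x)=s\},\qquad
\nu_u(s,w)=\min\big\{\nu_u'(s,w),\ eA_0^u(s\,|\,v_0,w)\big\}.$$
Thus $\nu_u(\cdot,w)$ is the law of $M_u$ given $w$, with some mass removed. The expected mass removed at time $u$ is $\delta_u=\mathbb E_w\sum_s(\nu_u'-\nu_u)(s,w)$.

Fix $u,s,w$. Put $h_t=\sum_v\nu_t(v,w)A_t^u(s\,|\,v,w)$ for $t<u$, and $h_u=\nu_u'(s,w)$. Since $A_t^u\ge0$ and $\nu_t\le\nu_t'$, inequality (10) gives
$$h_t\le(1+\epsilon)h_{t-1}+\sum_v\nu_{t-1}(v,w)E_t^u(s\,|\,v,w).$$
Iterate this, using $h_0=A_0^u(s\,|\,v_0,w)$ and $(1+\epsilon)^T\le e$. Since $\nu_{t-1}\le eA_0^{t-1}$, we obtain
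$$\delta_u\le e^2\sum_{t=1}^u\ \mathbb E_w\sum_{v,s}A_0^{t-1}(v\,|\,v_0,w)\,E_t^u(s\,|\,v,w). \tag{11}$$

*Step 3: passing to a null run.* Define
$$B_u=\sum_{I\in\mathcal A_u}\theta^{|I|},\qquad Y_u=\sum_{I\in\mathcal A_u,\ |I|=j}\theta^j .$$
Expand the $t$-th summand of (11). Each term involves a set $J\subseteq\{1,\dots,t-1\}$ and a set $I\subseteq\{t,\dots,u\}$, with $|I\cup J|\le2j\le n/4$.

Take the expectation over $w$ first. For the first sum in $E_t^u$, this produces $\beta(x_{I\cup J})$. For the second sum, condition on the projection of $w$ onto the span of $x_{I\cup J}$. This fixes all the factors $|g_w(x_i)|$, so Lemma 6 bounds the expectation by $K^{-1/2}\beta(x_{I\cup J})$.

By (∗) and the Markov property, the two remaining factors $\Psi$, multiplied and summed over $v$ and $s$, give the null probability that $J\in\mathcal A_{t-1}$ and $I\in\mathcal A_u$, conditionally on $x_{I\cup J}$. Also $\beta(x_{I\cup J})\le\Delta\,\theta^{|I|+|J|}$. The $t$-th summand is therefore at most
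$$\mathbb E_0\big[\Delta\,B_{t-1}\,(Y_u+K^{-1/2}B_u)\big]. \tag{12}$$

On the event of Lemma 8, for every $u$,
$$B_u\le(1-\theta)^{-m}\le e^{2\omega j},\qquad Y_u\le\binom{m+j}{j}\theta^j\le(e\omega)^j .$$
Outside that event, $B_u$ and $Y_u$ are still at most $\bar T^j\le K^{j/2}$. By Cauchy–Schwarz and Lemma 7, the exceptional runs contribute at most $2K^j\,\bar T K^{-3j/2}\le2\bar TK^{-1/2}$ to (12). Summing over $t$ and $u$ gives
$$\sum_{u=1}^T\delta_u\le3e^2\,\bar T^3e^{4\omega j}\big[(e\omega)^j+K^{-1/2}\big]. \tag{13}$$

*Step 4: the mass that remains.* The probability to be bounded is at most
$$\sum_u\delta_u+e\,\mathbb E_w\sum_sA_0^T(s\,|\,v_0,w)\,\mathbf 1[\operatorname{dist}(w,\ell_s)\le4\rho]. \tag{14}$$
Consider a term of $A_0^T$, and let $\mathcal E$ be the orthogonal complement of the span of $\ell_s$ and $x_I$. Its dimension $d$ is at least $n/2$. The vector $\Pi_{\mathcal E}w$ is independent of the factors $|g_w(x_i)|$, and the indicator forces $\|\Pi_{\mathcal E}w\|\le4\rho$. The Chernoff bound $\Pr(\chi_d^2\le bd)\le(eb)^{d/2}$ shows that this has probability at most $(32e\rho^2)^{n/4}\le(10\rho)^{n/2}$.

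As in Step 3, the second term of (14) is then at most
$$e(10\rho)^{n/2}\,\mathbb E_0[\Delta B_T]\le2e\,\bar Te^{2\omega j}(10\rho)^{n/2}.$$
Adding (13) proves the lemma. ∎

**Proof of Lemma 10.** We use an elementary fact: if each of $r$ vectors is at distance at least $b$ from the span of the others, their matrix has smallest singular value at least $b/\sqrt r$.

Let $\mathbf U$ be an orthonormal basis of $\mathcal U$. For the columns of $\Phi\mathbf U$, these distances have law $\chi_2$. Hence $\sigma_{\min}(\Phi\mathbf U)\ge1/Q$ except with probability $r^2/(2Q^2)$. By Markov's inequality, $\|\Phi\|\le Q$ except with probability $nN_1/Q^2$. These two probabilities total less than $10^{-3}$. Fix $\Phi$ with both properties.

The net point nearest to $z^*$ passes the test in Step 1.2 for every inlier. So some $z$ is found if a round contains $3n$ inliers.

Now let $z$ be a net point with $\sin\angle(z,z^*)>\tau^{1/4}=Q^{-16}$. Then $\|\Pi_{\mathcal U}\Phi^Tz\|>\tau^{1/4}/Q$. A column passes the test for $z$ only if $|\langle\Phi^Tz,x\rangle|\le3\tau$. By (1), this has probability at most $3\Gamma Q\tau^{3/4}$. The probability that any such $z$ is accepted in any round is at most
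$$R\,(3Q/\tau)^n\big(3m_1\Gamma Q\tau^{3/4}\big)^{3n}\le Q^{4n}\big(3Q^7\tau^{5/4}\big)^n\le Q^{-60n}.$$
Every other net point is within $2Q^{-16}$ of $\pm z^*$. ∎

**Proof of Lemma 11.** After a successful Step 1, every inlier passes the test in Step 2. By Markov's inequality applied to the waiting time, $r$ columns pass within the allotted number with probability at least $0.95$.

A passing column satisfies $|\langle\Phi^Tz^*,x\rangle|\le4Q^{-15}$. Conditionally on $\Phi\mathbf U$, the vector $\Phi^Tz^*$ is a standard Gaussian in $\mathcal U^\perp$, and it is independent of the columns. So a column at distance more than $Q^{-8}$ from $\mathcal U$ satisfies this inequality with probability at most $4Q^{-7}$. Step 2 reads at most $Q$ columns. Except with probability $4Q^{-6}$, all passing columns are therefore within $Q^{-8}$ of $\mathcal U$.

Given a successful Step 1, the first $r$ passing columns of an unending stream are independent, and each has law at most $P/\alpha$. For each of them, apply (1) to a unit vector $f\in\mathcal U$ orthogonal to the other $r-1$. Except with probability $r\Gamma/(\alpha Q^2)\le1/Q$, the projection of each onto $\mathcal U$ is at distance at least $Q^{-2}$ from the span of the other projections.

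Let $\mathbf X$ be the matrix of the $r$ stored, rounded columns. Outside these exceptional events, every unit vector $b\in\mathbb R^r$ satisfies
$$\|\mathbf Xb\|\ge\frac{Q^{-2}}{2\sqrt r},\qquad \operatorname{dist}(\mathbf Xb,\mathcal U)\le2\sqrt r\,Q^{-8}.$$
Thus $\hat{\mathcal U}$ has dimension $r$, and $\|\Pi_{\hat{\mathcal U}}-\Pi_{\mathcal U}\|\le4rQ^{-6}\le\rho$. ∎

**Proof of Theorem 1.** Since $n/16\le j\le n/8$ and $\log_2K\ge(n/8)\log\Lambda$,
$$\omega\le162\,\alpha+\frac{4608\,\alpha S}{n^2\log\Lambda}. \tag{15}$$
If $\omega\le1/16$, then Lemmas 5 and 9 show that either $\bar T>1/\epsilon$ or
$$\frac12\le25\,\bar T^3e^{n/32}\Big[(e\omega)^{n/16}+\Lambda^{-n/16}+(10\rho)^{n/2}\Big]. \tag{16}$$

Suppose $\alpha\le c$ and $S<cr^2/\alpha$, with $c$ small. Then $\omega\le1/16$ by (15). With $\rho=1/20$, each term in the bracket is at most $e^{-n/16}$, so (16) implies $\bar T^3\ge e^{n/32}/150$. In the other case,
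$$\log\bar T>\log\frac1\epsilon=\frac{n\log\Lambda}{16p}\ge\min\Big\{\frac n{32},\ \frac1{16e^2a^2}\Big\}.$$
Both cases give the claim once $r$ and $1/\alpha$ are large enough. ∎

**Proof of Theorem 2.** For large $r$ and $\alpha\le1/r$, we have $p=2$ and
$$\Lambda=\frac{2}{36en\alpha^2}\ge\frac1{36e\alpha}\ge\alpha^{-1/2}\ge\sqrt\kappa .$$
Suppose $S<r^2\log(1/\alpha)/(\kappa\alpha)$. Then (15) gives $\omega\le10^4/\kappa$. For large $\kappa$ and $\rho=1/\kappa$, it follows that $\omega\le1/16$, and that $e\omega$ and $10\rho$ are both at most $\kappa^{-1/2}$. So either $\bar T>1/\epsilon=\Lambda^{n/32}\ge\kappa^{n/64}$, or (16) gives $\bar T^3\ge(\kappa/e)^{n/32}/150$. In both cases $T\ge\kappa^{cr}$. ∎

**Proof of Theorem 3.** For (a), take $m_1=\lceil60n/\alpha\rceil$ and $R=1$. The waiting time for $3n$ inliers has mean at most $3n/\alpha$. The round therefore contains $3n$ inliers with probability at least $0.95$.

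For (b), take $m_1=3n\lceil1/(\kappa\alpha)\rceil$ and $R=\lceil3(2\kappa)^{3n}\rceil$. Split a round into $3n$ equal groups. Each group contains an inlier with probability at least $1-e^{-1/\kappa}\ge1/(2\kappa)$. So some round contains $3n$ inliers with probability at least $1-e^{-3}>0.95$.

Both choices satisfy the hypotheses of Lemma 10. With Lemma 11, the failure probability is at most $0.16$. When $\|\Phi\|\le Q$, the algorithm stores $O(m_1n+rN_1)$ numbers of $O(\log Q)$ bits each; otherwise it may stop at once. It reads $Rm_1+\lceil20r/\alpha\rceil$ columns. ∎

**Proof of Corollary 4.** (a) The upper bound is Theorem 3(a). Under the stated conditions, $\exp(c\min\{r,\alpha^{-2}\})$ eventually exceeds every fixed power of $r/\alpha$. Theorem 1 then gives $S\ge cr^2/\alpha$.

Next, rotate a Gaussian instance uniformly at random. For each seed the algorithm has at most $2^S$ outputs. A ball of radius $\rho$ in the Grassmannian, in the spectral norm, has Haar measure at most $(C\rho)^{r(N_1-r)}$ [25]. Hence $2^S(C\rho)^{r(N_1-r)}\ge2/3$, which gives $S\ge cr(N_1-r)$ for small $\rho$. The two bounds combine to give the claim.

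(b) Apply Theorem 2 with $\kappa=r^2/(2\alpha W)$. Apply Theorem 3(b) with $\kappa$ a sufficiently large constant multiple of this value, using $\log Q=O(\log(1/\alpha))$ and $r/\alpha\le4^r$. ∎

## References

[1] M. Rahmani and G. K. Atia, "Randomized robust subspace recovery for high dimensional data matrices," arXiv:1505.05901.

[2] H. Xu, C. Caramanis, and S. Sanghavi, "Robust PCA via outlier pursuit," arXiv:1010.4237.

[3] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," COLT, 2013.

[4] M. Fischler and R. Bolles, "Random sample consensus," *Commun. ACM*, 1981.

[5] X. Li and J. Haupt, "Identifying outliers in large matrices via randomized adaptive compressive sampling," *IEEE Trans. Signal Process.*, 2015.

[6] I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas, "Nearly-linear time and streaming algorithms for outlier-robust PCA," arXiv:2305.02544.

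[7] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," FOCS, 2017.

[8] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," NeurIPS, 2021.

[9] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," STOC, 2021.

[10] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

[11] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," FOCS, 2016.

[12] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," arXiv:1708.02639.

[13] S. Garg, P. Kothari, P. Liu, and R. Raz, "Memory-sample lower bounds for learning parity with noise," arXiv:2107.02320.

[14] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

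[15] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

[16] T. Vidick, "Fast learning requires good memory, even quantum memory," arXiv:2612.45339.

[17] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," COLT, 2019.

[18] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," STOC, 2019.

[19] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[20] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, 2024.

[21] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[22] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

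[23] M. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," FOCS, 2018.

[24] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.

[25] S. Szarek, "Metric entropy of homogeneous spaces," *Banach Center Publ.*, vol. 43, 1998.
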